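# Local Policy Updates Converge Linearly at a Horizon-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization is often run on very long episodes, starting from a reference policy that is already reasonable. Known global linear rates do not explain its success there, because the number of iterations they require grows with the horizon. We show that the horizon can be replaced by a KL divergence. Suppose a comparator policy accumulates divergence at most $D$ from the reference, starting from any state it can reach. Then local KL-regularized updates with a geometrically decreasing penalty come within $\varepsilon$ of its value after $O(D\log(1/\varepsilon))$ policy evaluations. The bound involves no horizon, discount factor, action gap or distribution mismatch coefficient, and the comparator need not be optimal. No deterministic algorithm based on policy evaluation can improve it by more than a factor $O(\log D)$. For a fixed penalty $\lambda$, soft policy iteration solves the regularized problem in $1/\lambda+O(\log\log(1/\varepsilon))$ iterations at every horizon. The proofs build on the serial performance difference lemma of cooperative multi-agent reinforcement learning.

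## 1 Introduction

Many applications of reinforcement learning (RL) split one large decision into a long sequence of small ones. A language model writes an answer token by token (Ouyang et al., 2022), and a team can choose its joint action agent by agent (Bertsekas, 2021). Training then alternates between evaluating the current policy and updating every local decision rule from its own action values.

The theory of these methods deteriorates as the sequence grows. With effective horizon $H=1/(1-\gamma)$, policy iteration and policy mirror descent are guaranteed to reach accuracy $\varepsilon$ after about $H\log(1/\varepsilon)$ rounds. For mirror descent this is tight in the worst case (Johnson et al., 2023). One would expect a good starting policy to help, but three obstacles stand in the way. (1) Accumulation: small changes at many decisions add up to a large change of the trajectory law. (2) Blocking: a linear rate calls for aggressive updates, which can remove a good action before its continuation has been learned. (3) Partial coverage: the reference may be close to a good policy only along that policy's own trajectories.

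This leads to the question studied here:

> *Can policy optimization converge linearly at a rate set by the quality of the reference policy, with no dependence on the horizon?*

We prove that it can. Our starting point is the idea of Zhao, Yang, Wang and Lee (2023). They factor a joint policy into conditional policies and write the global performance gap as a sum of local terms along the comparator's trajectory. Each term is then controlled by a local KL-regularized update. Since the terms are bounded one at a time, their rate pays for the number of terms.

We apply the decomposition twice, to the comparator and to the updated policy. The same local residuals appear in both sums, and a logarithmic change of variables relates the sums without counting their terms. As a result, the gap falls at least as fast as Newton's method solves the scalar equation $e^x=1$.

**Our contributions.** Throughout, total expected rewards lie in $[0,1]$.

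First, we introduce the *KL horizon* of a policy, the largest divergence from the reference that remains to be accumulated at any state it can reach. After $K$ iterations, our algorithm is within $2e^{-K/(4D)}$ of every policy whose KL horizon is at most $D$ (Theorem 4.3). If only the trajectory likelihood ratio is bounded, by $C$, then $O(\log(C/\varepsilon)\log(1/\varepsilon))$ iterations suffice (Corollary 4.4).

Second, for the regularized objective with penalty $\lambda$ and any step size $\alpha\in(0,1]$, we prove the global bound $\lambda\log(1+e^{1/\lambda-\alpha K})$. With full steps, convergence is doubly exponential after $\lceil1/\lambda\rceil$ iterations (Theorem 4.5). The recursion behind these bounds is exactly tight (Proposition 4.8).

Third, we show that every deterministic algorithm with a policy evaluation oracle needs $\Omega(\frac{D}{\log D}\log\frac1\varepsilon)$ calls (Theorem 4.7). This determines the iteration complexity up to a factor $\log D$, which we do not remove.

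Fourth, the linear rate survives inexact updates, whose errors enter only at second order (Theorem 5.2).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the algorithm, its guarantees and the lower bounds. Section 5 treats inexact updates and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Work

**Policy optimization.** Agarwal et al. (2021) proved an $O(1/K)$ rate for the natural policy gradient, with a horizon-dependent constant. Increasing step sizes or vanishing regularization give linear rates (Xiao, 2022; Lan, 2023; Li et al., 2024). The best global contraction factor in these analyses is $\gamma$, which Johnson et al. (2023) showed to be optimal for policy mirror descent in the worst case. Barua and Khodadadian (2026) give finite-horizon counterparts of the sublinear and geometric guarantees. We know of no earlier global linear rate governed only by the distance to a reference policy.

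**Regularized policy iteration.** Our update is standard (Geist et al., 2019), as are its form as an average of critics (Vieillard et al., 2020) and the use of a decreasing penalty (Lan, 2023; Li et al., 2024). The contribution is the analysis and the schedule it permits. Cen et al. (2022) proved that soft policy iteration contracts by $\gamma$, and that it converges quadratically in a neighborhood that shrinks with $1-\gamma$. Liu et al. (2024) refine these results. The gradient flow of the regularized problem converges exponentially (Kerimkulov et al., 2023), but a flow gives no bound on the number of evaluations.

The view of policy iteration as Newton's method goes back to Puterman and Brumelle (1979). Our annealing argument is modeled on path following (Nesterov and Nemirovskii, 1994). For deterministic transitions, exponentiation makes the soft Bellman equation linear (Todorov, 2006). We allow arbitrary stochastic transitions, where this fails.

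**Sequential decompositions.** The performance difference lemma is due to Kakade and Langford (2002). Kuba et al. (2022) decomposed a joint advantage across agents, and Zhao et al. (2023) combined the two to obtain global optimality from local updates. For $N$ agents, their bound carries the factor $\frac{N}{1-\gamma}K^{-1/2}$. They do not study linear convergence or informative reference policies.

**Horizon and coverage.** Horizon-free *sample* complexity has been studied in RL (Jiang and Agarwal, 2018; Zhang et al., 2022) and in imitation learning (Foster et al., 2024). We study the number of rounds of policy improvement. The tail probability in Corollary 4.4 is a version of the coverage profile of Chen et al. (2025).

## 3 Preliminaries

### 3.1 Setup and Notations

**Setup.** We consider a Markov decision process (MDP) with a countable state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_0$ and rewards $r(s,a)\in[0,1]$. The next state is drawn from $P(\cdot|s,a)$, a distribution on $\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode.

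We make two assumptions, for every starting state and every policy, including history-dependent ones. The expected total reward is at most $1$, and the expected number of steps is at most a finite $H$. Below, policies are Markov unless stated otherwise. The reference policy $\pi_{\rm ref}$ has probabilities bounded away from zero. Neither that lower bound nor $H$ enters the convergence rates of Section 4.

The model includes finite-horizon MDPs and autoregressive generation. It includes discounted MDPs, by ending each step with probability $1-\gamma$ and scaling rewards by $1-\gamma$. It also includes cooperative Markov games with conditional policies. There the state of agent $m$ is $(s,\mathbf a^{1:m-1})$, the horizon is $H=N/(1-\gamma)$, and the action values are the functions $Q^{1:m}$ of Zhao et al. (2023).

**Notations.** For a bounded function $f$ on $\mathcal S\cup\{\bot\}$, write
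$$Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s'),\qquad P^\pi f(s)=\langle\pi(\cdot|s),Pf(s,\cdot)\rangle .$$
Let $G^\pi f(s)$ be the expected sum of $f$ over the nonterminal states visited by $\pi$ from $s$, including $s$. It is the unique bounded solution of $g=f+P^\pi g$ on $\mathcal S$ with $g(\bot)=0$.

We write $\mathrm{KL}(\pi\|\pi')$ for the function $s\mapsto \mathrm{KL}(\pi(\cdot|s)\|\pi'(\cdot|s))$. The value function is $V^\pi$, and $J(\pi)=V^\pi(s_0)$. The remaining divergence and the regularized values are
$$\mathcal D^\pi=G^\pi\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad V^\pi_\lambda=V^\pi-\lambda\mathcal D^\pi,\qquad Q^\pi_\lambda=r+PV^\pi_\lambda .$$
By the chain rule, $\mathcal D^\pi(s)$ is the KL divergence between the trajectory laws of $\pi$ and $\pi_{\rm ref}$ started at $s$. Finally, $V^*_\lambda=\sup_\pi V^\pi_\lambda$.

### 3.2 KL-regularized policy improvement

For $\lambda>0$ and a bounded $v$ with $v(\bot)=0$, define
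$$T_\lambda v(s)=\lambda\log\sum_a\pi_{\rm ref}(a|s)e^{(r+Pv)(s,a)/\lambda},\qquad \pi_{v,\lambda}(a|s)\propto\pi_{\rm ref}(a|s)e^{(r+Pv)(s,a)/\lambda}.$$
Every policy $\pi$ satisfies the Gibbs identity
$$\langle\pi,r+Pv\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm ref})=T_\lambda v-\lambda\,\mathrm{KL}(\pi\|\pi_{v,\lambda}).\tag{1}$$

We call $v$ *$\lambda$-admissible* if $v\le T_\lambda v$. By (1), $T_\lambda v$ is the maximum of the left side over $\pi$. This has two consequences. Every $V^\pi_\lambda$ is $\lambda$-admissible, and an admissible function stays admissible when $\lambda$ decreases.

## 4 Annealed Local Policy Optimization

We first state the serial decomposition in regularized form.

**Lemma 4.1.** *Let $v$ be bounded with $v(\bot)=0$, and let $b=(T_\lambda v-v)/\lambda$. For every policy $\pi$,*
$$V^\pi_\lambda-v=\lambda\,G^\pi\big[\,b-\mathrm{KL}(\pi\|\pi_{v,\lambda})\big].$$

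The updated policy $\pi_{v,\lambda}$ collects the residuals $b$ along its own trajectory. A comparator may collect more of them, but it is charged for its divergence from the updated policy. Our analysis measures this trade-off exactly.

**Parametrization.** Each state stores a vector $q_k(s,\cdot)$ and plays
$$\pi_k(a|s)\propto\pi_{\rm ref}(a|s)\exp\big(q_k(s,a)/\lambda_k\big).\tag{2}$$

### 4.1 Policy Improvement and Evaluation

**Policy Improvement.** Each state moves its vector a fraction $\alpha\in(0,1]$ toward its current action values. For constant $\lambda$, this is the mirror descent step
$$\pi_{k+1}(\cdot|s)=\arg\max_p\Big\{\langle p,Q^{\pi_k}_\lambda(s,\cdot)\rangle-\lambda\,\mathrm{KL}(p\|\pi_{\rm ref}(\cdot|s))-\tfrac{\lambda(1-\alpha)}{\alpha}\mathrm{KL}(p\|\pi_k(\cdot|s))\Big\}.$$
The choice $\alpha=1$ gives soft policy iteration.

**Policy Evaluation.** In this section, one oracle call returns $Q^{\pi_k}_{\lambda_k}$ exactly. We count calls. The cost of implementing a call may still grow with the horizon.

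**Algorithm 1** (Annealed local policy optimization)

*Input:* step size $\alpha\in(0,1]$, penalties $\lambda_0\ge\lambda_1\ge\dots>0$, number of iterations $K$.

1. Evaluate the reference policy and set $q_0=r+PV^{\pi_{\rm ref}}$.
2. For $k=0,\dots,K-1$, form $\pi_k$ by (2) and set $q_{k+1}=(1-\alpha)q_k+\alpha Q^{\pi_k}_{\lambda_k}$.
3. Return $\pi_K$, given by (2).

The algorithm makes $K+1$ calls. In the analysis we write $q_k=r+Pv_k$, where
$$v_0=V^{\pi_{\rm ref}},\qquad v_{k+1}=(1-\alpha)v_k+\alpha V^{\pi_k}_{\lambda_k},\qquad \pi_k=\pi_{v_k,\lambda_k}.$$

### 4.2 Theoretical Analysis

**Definition 4.2** (KL horizon). Let $\mathcal X_\pi$ be the set of states that $\pi$ reaches from $s_0$ with positive probability. The KL horizon of $\pi$ is
$$D(\pi)=\sup_{s\in\mathcal X_\pi}\mathcal D^\pi(s).$$

For a uniform reference, $D(\pi)\le H\log|\mathcal A|$. For an informative reference, $D(\pi)$ can stay bounded as $H\to\infty$.

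**Theorem 4.3** (Horizon-free linear convergence). *Fix $D\ge1$ and run Algorithm 1 with $\lambda_k=\frac1D\big(1-\frac{\alpha}{4D}\big)^k$. For every $K$ and every policy $\pi$ with $D(\pi)\le D$,*
$$J(\pi)-J(\pi_K)\le2\exp\Big(-\frac{\alpha K}{4D}\Big).$$
*The same bound holds for $V^\pi-V^{\pi_K}$ at every state of $\mathcal X_\pi$.*

With $\alpha=1$ and a uniform reference, this recovers the usual $H\log(1/\varepsilon)$ complexity up to a factor $\log|\mathcal A|$. If $D$ is unknown, one can try $D=1,2,4,\dots$ for a target accuracy and keep the best policy found. This costs a constant factor.

As an example, suppose a deterministic comparator departs from a deterministic base policy at most $d$ times per episode. Let $\pi_{\rm ref}$ follow the base policy, except that it acts uniformly with probability $1/(H+1)$. An agreement costs at most $1/H$ in divergence, and a departure costs at most $\log((H+1)|\mathcal A|)$. Hence
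$$D(\pi)\le1+d\log\big((H+1)|\mathcal A|\big).$$
Optimal stopping has $d=1$, with "never stop" as the base policy. So every optimal stopping problem in our model is solved with $O(\log H\cdot\log(1/\varepsilon))$ evaluations.

The supremum in Definition 4.2 can be replaced by a tail condition at the initial state. Let $\rho_t$ be the product of the ratios $\pi(a|s)/\pi_{\rm ref}(a|s)$ over the first $t$ decisions.

**Corollary 4.4** (Coverage). *Let $C\ge1$ and $\varepsilon\in(0,1)$. Use the schedule of Theorem 4.3 with $\alpha=1$ and $D=1+\log(C/\varepsilon)$. If $K\ge4D\log(2/\varepsilon)$, then every policy $\pi$ satisfies*
$$J(\pi)-J(\pi_K)\le\Pr\nolimits_\pi\big[\sup\nolimits_t\rho_t>C\big]+2\varepsilon .$$

In fine-tuning, the regularized objective is often the goal itself. The penalty is then held fixed, and no coverage assumption is needed.

**Theorem 4.5** (Fixed penalty). *Run Algorithm 1 with $\lambda_k=\lambda$. At every state,*
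$$V^*_\lambda-V^{\pi_K}_\lambda\le\lambda\log\big(1+e^{1/\lambda-\alpha K}\big).$$
*If $\alpha=1$ and $K=\lceil1/\lambda\rceil+j$ with $j\ge0$, the gap is at most $2\lambda\cdot2^{-2^j}$.*

This improves on contraction by $\gamma$ whenever $\lambda\gg1/H$. That is the regime of a bounded terminal reward, a fixed per-token penalty and long responses.

Both theorems follow from the next lemma. Call $\mathcal X\subseteq\mathcal S$ *closed under $\pi$* if $\pi$ can leave it only by terminating.

**Lemma 4.6** (One-step progress). *Let $v$ be $\lambda$-admissible, $\pi'=\pi_{v,\lambda}$ and $v^+=(1-\alpha)v+\alpha V^{\pi'}_\lambda$. Then $V^{\pi'}_\lambda\ge v$, and $v^+$ is $\lambda$-admissible. If $\mathcal X$ is closed under $\pi$ and $V^\pi_\lambda-v\le\lambda M$ on $\mathcal X$ for some $M\ge0$, then*
$$V^\pi_\lambda-v^+\le\lambda\big(M-\alpha(1-e^{-M})\big)\quad\text{on }\mathcal X .$$

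For $\alpha=1$, the map $M\mapsto M-1+e^{-M}$ is the Newton iteration for $e^x=1$. While $M\ge1$, each round gains a constant multiple of $\lambda$. Lowering the penalty by $\lambda/D$ raises the comparator's regularized value by at most $\lambda$. Balancing these two effects gives Theorem 4.3.

### 4.3 Compare with Other Methods

**Policy iteration.** A good starting policy does not make ordinary policy iteration horizon-free. Consider a chain of states $1,\dots,H$. At $h<H$, one can continue or stop with reward $\frac34-\frac h{4H}$, and the reference stops with probability $\frac1{8H}$. At state $H$, two terminal actions pay $1$ and $0$, and the reference takes the first with probability $\frac14$. The optimal policy has value $1$ and KL horizon below $2$.

Under the reference, continuing is worth at most $\frac18+\frac14<\frac12$. The first greedy policy therefore stops at every $h<H$. Since the stopping rewards decrease along the chain, each later iteration repairs only the last state that still stops. The gap stays above $\frac14$ for $H-1$ iterations. Algorithm 1 with $\alpha=1$ has gap at most $2e^{-K/8}$ for every $H$.

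**Arbitrary algorithms.** An *evaluation algorithm* knows $\mathcal S,\mathcal A,s_0,r$ and $\pi_{\rm ref}$, but not $P$. In each call it submits a policy and any real table $c(s,a)$. It receives the exact action values of that policy for the reward $r+c$, at all states. It may compute without limit between calls, and it finally outputs a policy. This class contains policy iteration, mirror descent with any regularizer or momentum, and Algorithm 1.

**Theorem 4.7** (Lower bound). *Let $A\ge2$ and $K\ge0$ be integers. For every deterministic evaluation algorithm making $K$ calls, there is a finite MDP with $A$ actions, a uniform reference and an optimal policy $\pi^*$ such that the output $\hat\pi$ satisfies*
$$D(\pi^*)\le A\log A,\qquad J(\pi^*)-J(\hat\pi)\ge4^{-(3K+4)/A}.$$

Taking the largest $A$ with $A\log A\le D$ shows that $\Omega(\frac D{\log D}\log\frac1\varepsilon)$ calls are necessary for $D\ge2$ and small $\varepsilon$. Taking $A=3K+4$ gives two further conclusions, proved in Appendix A.3.

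- Accuracy $1/8$ for the regularized objective requires $\Omega\big(\frac1{\lambda\log(1/\lambda)}\big)$ calls as $\lambda\to0$. Thus the term $1/\lambda$ in Theorem 4.5 is optimal up to a logarithm.
- If one assumes only $\mathcal D^{\pi^*}(s_0)\le1$, the gap can be $\Omega\big(\frac1{K\log K}\big)$. Thus a bound on the expected divergence at the initial state cannot give a linear rate.

**Sharpness.** For Algorithm 1 itself, Lemma 4.6 cannot be improved for any $M>0$ or any $\alpha$.

**Proposition 4.8.** *Fix $\lambda$, $\alpha$ and $K$. Let $x_0=\log\cosh\frac1{2\lambda}$ and $x_{k+1}=x_k-\alpha(1-e^{-x_k})$. There are one-state MDPs on which, with constant penalty $\lambda$, the numbers $(V^*_\lambda-v_k)/\lambda$ are arbitrarily close to $x_k$ for all $k\le K$.*

## 5 Local Policy Optimization with Inexact Updates

With an estimated critic or a restricted policy class, the ideal update cannot be formed exactly. Take $\alpha=1$, and suppose the learner plays $\hat\pi_k$ in place of the ideal $\pi_k$. The iteration becomes
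$$v_0=V^{\pi_{\rm ref}},\qquad\pi_k=\pi_{v_k,\lambda_k},\qquad v_{k+1}=V^{\hat\pi_k}_{\lambda_k}.$$
Let $R(p\|p')=\log\sum_ap(a)^2/p'(a)\ge0$ be the Rényi divergence of order two.

**Assumption 5.1.** For the comparator $\pi$ and every $k$,
$$G^{\hat\pi_k}\mathrm{KL}(\hat\pi_k\|\pi_k)+\tfrac12\,G^\pi R(\pi_k\|\hat\pi_k)\le\tfrac16\quad\text{on }\mathcal X_\pi .$$

The tolerance is a constant. It does not shrink with $k$ or with the target accuracy.

**Theorem 5.2.** *Let $D\ge\max\{1,D(\pi)\}$ and $\lambda_k=\frac1D(1-\frac1{8D})^k$. Under Assumption 5.1,*
$$J(\pi)-J(\hat\pi_K)\le2e^{-K/(8D)}.$$
*The assumption holds if $\hat\pi_k\propto\pi_{\rm ref}\,e^{\hat q_k/\lambda_k}$ for a critic with $\|\hat q_k-(r+Pv_k)\|_\infty\le\lambda_k/\sqrt{6H}$.*

For uniformly bounded critic errors, the horizon affects the required accuracy through $\sqrt H$. It does not affect the number of iterations.

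## 6 Conclusion

Starting from a reference policy, the number of rounds that policy optimization needs is governed by the KL horizon and not by the length of an episode. Local updates attain $O(D\log(1/\varepsilon))$ rounds, which is optimal among deterministic evaluation algorithms up to a factor $\log D$. It remains open to close that factor, to extend the lower bound to randomized algorithms, and to weaken Assumption 5.1 to an on-policy average.

## A Proofs for Section 4

### A.1 The two lemmas

**Proof for Lemma 4.1.** The Bellman equation for $V^\pi_\lambda$ and identity (1) give
$$\begin{aligned}V^\pi_\lambda-v&=\langle\pi,r+Pv\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm ref})-v+P^\pi(V^\pi_\lambda-v)\\&=\lambda\big[b-\mathrm{KL}(\pi\|\pi_{v,\lambda})\big]+P^\pi(V^\pi_\lambda-v).\end{aligned}$$
All terms are bounded, since $v$ is bounded and $\pi_{\rm ref}$ is bounded below. The claim follows from the characterization of $G^\pi$. ∎

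We also need a maximum principle.

**Lemma A.1.** *Let $\mathcal X$ be closed under $\pi$, let $d\ge0$, and let $\Phi$ be bounded with $\Phi(\bot)=M$. Suppose each $s\in\mathcal X$ satisfies $\Phi(s)\le M$ or $\Phi(s)\le P^\pi\Phi(s)+d(s)$. Then $\Phi\le M+G^\pi d$ on $\mathcal X$.*

*Proof.* Let $\Psi=\max\{\Phi-M,0\}$, so that $\Psi(\bot)=0$. In either case, $\Psi\le P^\pi\Psi+d$ on $\mathcal X$. Since $\mathcal X$ is closed, we can iterate this $n$ times:
$$\Psi(s)\le G^\pi d(s)+\|\Psi\|_\infty\Pr\nolimits_\pi[\text{the episode from }s\text{ lasts more than }n\text{ steps}].$$
The probability is at most $H/n$. Let $n\to\infty$. ∎

**Proof for Lemma 4.6.** Admissibility means that $b=(T_\lambda v-v)/\lambda\ge0$. Define the normalized gap and improvement
$$g=(V^\pi_\lambda-v)/\lambda,\qquad u=(V^{\pi'}_\lambda-v)/\lambda .$$
Both vanish at $\bot$. Lemma 4.1, applied to $\pi$ and to $\pi'$, gives
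$$g=b-\mathrm{KL}(\pi\|\pi')+P^\pi g,\qquad u=b+P^{\pi'}u .\tag{3}$$
In particular $u=G^{\pi'}b\ge0$, so $V^{\pi'}_\lambda\ge v$.

Consider the affine map $f\mapsto\langle\pi',r+Pf\rangle-\lambda\,\mathrm{KL}(\pi'\|\pi_{\rm ref})$. It sends $v$ to $T_\lambda v\ge v$ and fixes $V^{\pi'}_\lambda$. Its value at $v^+$ is therefore at least $v^+$. By (1), that value is at most $T_\lambda v^+$, so $v^+$ is admissible.

For the main claim, put $\kappa=e^{-M}$ and
$$\Phi=g-\log(\kappa+u).$$
This function is bounded, and $\Phi(\bot)=M$. Fix $s\in\mathcal X$. If $\kappa+u(s)\ge1$, then $\Phi(s)\le g(s)\le M$.

Otherwise, let $w=P^{\pi'}u(s)=u(s)-b(s)\in[0,u(s)]$. The logarithm has slope at least one on $(0,1]$, so
$$b(s)=u(s)-w\le\log(\kappa+u(s))-\log(\kappa+w).\tag{4}$$
For any positive function $f$ on $\mathcal A$, Jensen's inequality gives
$$\langle\pi,\log f\rangle\le\mathrm{KL}(\pi\|\pi')+\log\langle\pi',f\rangle\tag{5}$$
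at the state $s$. Take $f=\kappa+Pu(s,\cdot)$. Then $\langle\pi',f\rangle=\kappa+w$, and $\log f\ge P\log(\kappa+u)$ by concavity. Hence
$$P^\pi\log(\kappa+u)(s)\le\mathrm{KL}(\pi\|\pi')(s)+\log(\kappa+w).\tag{6}$$
Adding (4) and (6) yields
$$b(s)-\mathrm{KL}(\pi\|\pi')(s)\le\log(\kappa+u(s))-P^\pi\log(\kappa+u)(s).$$
By the first identity in (3), this says $\Phi(s)\le P^\pi\Phi(s)$.

Lemma A.1 with $d=0$ now gives $\Phi\le M$ on $\mathcal X$. Combining this with $g\le M$, we obtain on $\mathcal X$
$$g\le M+\min\{0,\log(\kappa+u)\}\le M+\alpha(\kappa+u-1).$$
The last step uses $\min\{0,\log t\}\le\alpha(t-1)$ for $t>0$ and $\alpha\in(0,1]$. Therefore
$$(V^\pi_\lambda-v^+)/\lambda=g-\alpha u\le M-\alpha(1-e^{-M}).\qquad∎$$

### A.2 Upper bounds

The function $v_0=V^{\pi_{\rm ref}}$ is admissible for every $\lambda$. Since the penalties do not increase, Lemma 4.6 shows by induction that $v_k$ is $\lambda_k$-admissible. Consequently,
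$$V^{\pi_k}\ge V^{\pi_k}_{\lambda_k}\ge v_k.\tag{7}$$

**Proof for Theorem 4.3.** The set $\mathcal X_\pi$ is closed under $\pi$. We prove by induction that
$$V^\pi_{\lambda_k}-v_k\le D\lambda_k\quad\text{on }\mathcal X_\pi .\tag{8}$$
For $k=0$, the left side is at most $1=D\lambda_0$.

Assume (8) at step $k$. Since $1-e^{-D}\ge\frac12$, Lemma 4.6 with $M=D$ gives
$$V^\pi_{\lambda_k}-v_{k+1}\le\lambda_k(D-\alpha/2).$$
Also, on $\mathcal X_\pi$,
$$V^\pi_{\lambda_{k+1}}-V^\pi_{\lambda_k}=(\lambda_k-\lambda_{k+1})\mathcal D^\pi\le\alpha\lambda_k/4 .$$
The two bounds add up to $\lambda_k(D-\alpha/4)=D\lambda_{k+1}$, which proves (8).

By (7) and (8), on $\mathcal X_\pi$,
$$V^\pi-V^{\pi_K}\le\lambda_K\mathcal D^\pi+V^\pi_{\lambda_K}-v_K\le2D\lambda_K\le2e^{-\alpha K/(4D)}.\qquad∎$$

**Proof for Corollary 4.4.** We truncate $\pi$ to a policy $\tilde\pi$ with KL horizon at most $D$. The policy $\tilde\pi$ starts *active*. While active, it proposes an action from $\pi$.

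- If the resulting ratio satisfies $\rho_t\le C$, it accepts the proposal. It then becomes inactive if $\rho_t<\varepsilon$.
- Otherwise it rejects the proposal, draws an action from $\pi_{\rm ref}$ and becomes inactive.

Once inactive, it follows $\pi_{\rm ref}$.

To make $\tilde\pi$ Markov, append the history and the activity bit to the state. Let the bit evolve by its conditional law given the enlarged state and the action played, and let it turn off after an action that $\tilde\pi$ never plays. The new coordinates affect neither the rewards nor the original state. So the standing assumptions still hold, and the iterates of Algorithm 1 are unchanged.

At an active state, let $p$ be the rejection probability. Convexity of the divergence gives
$$\mathrm{KL}(\tilde\pi\|\pi_{\rm ref})\le\sum_{a\text{ accepted}}\pi(a|s)\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}-(1-p)\log(1-p).$$
Since $-(1-p)\log(1-p)\le p$, this is at most the conditional expectation of
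$$\mathbf 1\{\text{accept}\}\log(\rho_t/\rho_{t-1})+\mathbf 1\{\text{reject}\}.$$
These variables have uniformly bounded conditional absolute means, and the expected episode length is finite, so we may sum them under the expectation. A reachable active state has ratio at least $\varepsilon$, accepted ratios are at most $C$, and there is at most one rejection. The sum is therefore at most $\log(C/\varepsilon)+1$ on every path. Inactive states contribute nothing, so $D(\tilde\pi)\le D$.

Couple $\pi$ and $\tilde\pi$ until deactivation. Rewards are nonnegative and all values are at most one. Hence
$$J(\pi)-J(\tilde\pi)\le\Pr\nolimits_\pi[\sup\nolimits_t\rho_t>C]+\Pr\nolimits_\pi[\sigma<\infty],$$
where $\sigma$ is the first $t$ with $\rho_t<\varepsilon$. A change of measure gives
$$\Pr\nolimits_\pi[\sigma<\infty]=\sum_t\mathbb E_{\pi_{\rm ref}}[\rho_t\mathbf 1\{\sigma=t\}]\le\varepsilon .$$
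Theorem 4.3 gives $J(\tilde\pi)-J(\pi_K)\le\varepsilon$, which completes the proof. ∎

**Proof for Theorem 4.5.** Let $x_0=1/\lambda$ and $x_{k+1}=x_k-\alpha(1-e^{-x_k})\ge0$. Apply Lemma 4.6 with $\mathcal X=\mathcal S$ to each policy $\pi$. By induction, $V^*_\lambda-v_k\le\lambda x_k$. By (7), it remains to bound $x_k$.

Put $y_k=e^{x_k}\ge1$. Convexity gives $e^{\alpha t}\le1+(e^\alpha-1)t$ on $[0,1]$, so
$$y_{k+1}=y_ke^{-\alpha}e^{\alpha/y_k}\le e^{-\alpha}y_k+1-e^{-\alpha}.$$
Thus $y_K-1\le e^{-\alpha K}(y_0-1)\le e^{1/\lambda-\alpha K}$, which is the first claim.

For $\alpha=1$, this gives $x_k\le\log2<1$ at $k=\lceil1/\lambda\rceil$. Since $x-1+e^{-x}\le x^2/2$ for $x\ge0$, we have $x_{k+1}/2\le(x_k/2)^2$. The second claim follows. ∎

### A.3 Lower bounds

**Proof for Theorem 4.7.** We use a resisting oracle in the sense of Nemirovski and Yudin (1983). It fixes one layer of transitions per call.

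*The family of MDPs.* Let $\gamma=1-1/A$ and $n=A(K+2)$. The states are $s_0$ and layers $L_0,\dots,L_{K+1}$ of $n$ states each. Let $\nu_j$ be uniform on $L_j$. Episodes end after $L_0$. All rewards are zero except at one state of $L_0$, where every action pays $1$. Let $\mu_0$ be the point mass at that state.

From $s\in L_j$ with $j\ge1$, action $a$ ends the episode with probability $1-\gamma$. Otherwise the next state is drawn from
$$\theta(s,a)\,\mu_{j-1}+(1-\theta(s,a))\,\nu_{j-1}.$$
The numbers $\theta(s,a)\in[0,1]$ and the distributions $\mu_j$ on $L_j$ are chosen below. Provisionally, $\theta\equiv0$ and every action at $s_0$ leads to $\nu_{K+1}$.

*The adversary.* Treat the output $\hat\pi$ as call $K+1$, with added reward zero. Let $\pi^{(i)}$ and $V_i$ be the policy and the state-value function of call $i$. After call $k$, we maintain
$$\langle\mu_j-\nu_j,V_i\rangle=0\qquad\text{for }1\le i\le j\le k.\tag{9}$$

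On receiving call $k$, first set $\theta\equiv1/A$ on $L_k$. By (9) for $j=k-1$, no choice of $\theta$ on $L_k$ affects the action values of an earlier call, on this layer or any other. Now consider the points
$$(V_1(s),\dots,V_k(s))\in\mathbb R^k,\qquad s\in L_k .$$
By Carathéodory's theorem, their mean under $\nu_k$ equals their mean under some $\mu_k$ whose support $U_k$ has at most $k+1$ states. This establishes (9) for $j=k$.

For each $s\in U_k$, choose an action $a_s$ with $p_s=\pi^{(k)}(a_s|s)\le1/A$. Reset
$$\theta(s,a_s)=1,\qquad\theta(s,a)=\frac{1/A-p_s}{1-p_s}\quad(a\ne a_s).$$
The average of $\theta(s,\cdot)$ under $\pi^{(k)}$ is still $1/A$. So $V_k$ is unchanged and (9) persists. Answer call $k$ from the current MDP.

After call $K+1$, redirect all actions at $s_0$ to $\mu_{K+1}$. By (9), this changes neither the earlier answers nor the value of $\hat\pi$. The final MDP is consistent with the whole interaction, so the deterministic algorithm outputs $\hat\pi$ on it.

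*The gap.* Let $V^*$ be the optimal value function and $\Delta_j=\langle\mu_j-\nu_j,V^*\rangle$. Then $\Delta_0=1-1/n\ge1-1/A$. On $L_j$, the optimal action values are
$$Q^*(s,a)=\gamma\big(\langle\nu_{j-1},V^*\rangle+\theta(s,a)\Delta_{j-1}\big).$$
Inductively $\Delta_{j-1}>0$. So $V^*$ is constant on $U_j$ and on $L_j\setminus U_j$, and the first constant exceeds the second by $\gamma(1-1/A)\Delta_{j-1}$. Since $\nu_j(U_j)\le(K+2)/n=1/A$, we get $\Delta_j\ge(1-1/A)^3\Delta_{j-1}$.

By (9), $J(\hat\pi)=\langle\nu_{K+1},V^{\hat\pi}\rangle\le\langle\nu_{K+1},V^*\rangle$. Therefore
$$J(\pi^*)-J(\hat\pi)\ge\Delta_{K+1}\ge(1-1/A)^{3K+4}\ge4^{-(3K+4)/A}.$$
An optimal policy plays $a_s$ on the sets $U_j$ and acts uniformly elsewhere. Its remaining divergence is at most $\log A/(1-\gamma)=A\log A$ at every state. ∎

**The two consequences.** Take $A=3K+4$, so that the gap is at least $1/4$.

The regularized gap at $s_0$ is then at least $\frac14-\lambda A\log A$. It can be at most $1/8$ only if $A\log A\ge1/(8\lambda)$. This is the first consequence.

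For the second, run the same construction, but let the episode continue past $s_0$ only with probability $1/(A\log A)$. Then $\mathcal D^{\pi^*}(s_0)\le1$, and the gap is at least $1/(4A\log A)$.

**Proof for Proposition 4.8.** The single state has three actions. Two end the episode, with rewards $1$ and $0$, and each has reference probability $\delta/2$. The third pays nothing and returns to the state with probability $\gamma$, ending the episode otherwise.

Put $z=\lambda\log\frac{1+e^{1/\lambda}}2>0$. Among policies that stop with probability $p$, the best divides that mass in proportion $e^{1/\lambda}:1$. Every $\pi_{v,\lambda}$ does so. Such a policy has regularized value
$$\frac{pz-\lambda\,\mathrm{kl}(p\|\delta)}{1-\gamma(1-p)}\le z,$$
where $\mathrm{kl}$ is the binary divergence. Taking $p=\delta$ shows that $V^*_\lambda\to z$ as $\gamma\to1$.

The first $K$ iterates are continuous at $\gamma=1$, because each policy stops with positive probability. We may therefore compute at $\gamma=1$. There $v_0=\frac12$, so $(z-v_0)/\lambda=x_0$. If $x=(z-v)/\lambda$, the policy $\pi'=\pi_{v,\lambda}$ has
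$$p=\frac{\delta e^x}{1-\delta+\delta e^x},\qquad\mathrm{kl}(p\|\delta)=px-\log(1-\delta+\delta e^x).$$
Hence
$$\frac{V^{\pi'}_\lambda-v}\lambda=\frac{\log(1-\delta+\delta e^x)}p\longrightarrow1-e^{-x}\qquad(\delta\to0),$$
uniformly for $x$ in bounded sets. Choose $\delta$ small, and then $\gamma$ close to one. ∎

## B Proofs for Section 5

**Lemma B.1.** *Let $v$ be $\lambda$-admissible and $\pi'=\pi_{v,\lambda}$. Let $\mathcal X$ be closed under $\pi$, with $V^\pi_\lambda-v\le\lambda M$ on $\mathcal X$ and $M\ge0$. Suppose a policy $\hat\pi$ satisfies*
$$G^{\hat\pi}\mathrm{KL}(\hat\pi\|\pi')+\tfrac12G^\pi R(\pi'\|\hat\pi)\le\zeta\quad\text{on }\mathcal X .$$
*Then $V^\pi_\lambda-V^{\hat\pi}_\lambda\le\lambda\big(M-\frac12(1-e^{-2M})+\zeta\big)$ on $\mathcal X$.*

*Proof.* Define $b$ and $g$ as in the proof for Lemma 4.6. Set
$$u=G^{\hat\pi}b\ge0,\qquad\kappa=e^{-2M},\qquad\Phi=g-\tfrac12\log(\kappa+2u).$$
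Again $\Phi$ is bounded and $\Phi(\bot)=M$. Fix $s\in\mathcal X$. If $\kappa+2u(s)\ge1$, then $\Phi(s)\le M$.

Otherwise, let $w=P^{\hat\pi}u(s)=u(s)-b(s)$. As in (4),
$$b(s)\le\tfrac12\log(\kappa+2u(s))-\tfrac12\log(\kappa+2w).$$
Apply (5) with $f=(\kappa+2Pu(s,\cdot))^{1/2}$. By Cauchy–Schwarz,
$$\langle\pi',f\rangle^2\le e^{R(\pi'\|\hat\pi)}\langle\hat\pi,f^2\rangle=e^{R(\pi'\|\hat\pi)}(\kappa+2w).$$
Together with concavity of the logarithm, this gives
$$\tfrac12P^\pi\log(\kappa+2u)\le\mathrm{KL}(\pi\|\pi')+\tfrac12R(\pi'\|\hat\pi)+\tfrac12\log(\kappa+2w)$$
at $s$. Add this to the bound on $b(s)$ and use the first identity in (3). The result is $\Phi(s)\le P^\pi\Phi(s)+\frac12R(\pi'\|\hat\pi)(s)$.

Lemma A.1 and $\log t\le t-1$ now give, on $\mathcal X$,
$$g-u\le M-\tfrac12(1-\kappa)+\tfrac12G^\pi R(\pi'\|\hat\pi).$$
By Lemma 4.1, $(V^{\hat\pi}_\lambda-v)/\lambda=u-G^{\hat\pi}\mathrm{KL}(\hat\pi\|\pi')$. Subtracting this from $g$ proves the claim. ∎

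**Proof for Theorem 5.2.** Each $v_k$ is the regularized value of a policy at a penalty of at least $\lambda_k$, so it is $\lambda_k$-admissible. We again prove (8) by induction. The case $k=0$ is unchanged. Lemma B.1 and the change of penalty give, on $\mathcal X_\pi$,
$$V^\pi_{\lambda_{k+1}}-v_{k+1}\le\lambda_k\Big(D-\frac{1-e^{-2}}2+\frac16+\frac18\Big)\le\lambda_k\Big(D-\frac18\Big)=D\lambda_{k+1},$$
since $(1-e^{-2})/2>0.43>5/12$. As $V^{\hat\pi_K}\ge v_{K+1}$, we conclude that
$$J(\pi)-J(\hat\pi_K)\le2D\lambda_{K+1}\le2e^{-K/(8D)}.$$

For the statement about critics, write $\hat\pi_k\propto\pi_ke^{\xi}$ at a given state, where $|\xi(a)|\le\eta=(6H)^{-1/2}$. Hoeffding's lemma gives
$$\mathrm{KL}(\hat\pi_k\|\pi_k)=\mathbb E_{\hat\pi_k}\xi+\log\mathbb E_{\hat\pi_k}e^{-\xi}\le\eta^2/2,$$
$$R(\pi_k\|\hat\pi_k)=\log\mathbb E_{\pi_k}e^{\xi}+\log\mathbb E_{\pi_k}e^{-\xi}\le\eta^2 .$$
Every policy takes at most $H$ steps in expectation. The left side of Assumption 5.1 is therefore at most $H\eta^2=1/6$. ∎
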